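# A Necessary and Sufficient Condition for Convergence of String-Averaging with Regular Countable Families of Strongly Quasi-Nonexpansive Operators in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic string-averaging algorithm, with summable errors, for countably many continuous operators on a Hilbert space which have a common fixed point and are strongly quasi-nonexpansive with a common constant. From the strings and weights alone we define a capacity for each finite set of indices. The algorithm converges to a common fixed point for every such family satisfying a bounded regularity condition if and only if all these capacities are infinite. A variant of the test is exact for orthogonal projections in Euclidean space, when a fixed finite set of operators determines the solution set and the other places in the strings may be filled arbitrarily. Finally, if one operator maps into a finite-dimensional affine subspace in which the solution set has codimension $\nu\ge1$, it suffices to test that operator together with any $2\nu$ others, and the number $2\nu$ is sharp.

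*Keywords:* Capacity, common fixed point, Helly-type theorem, inexact iterate, string-averaging.

*2020 Mathematics Subject Classification:* 47H09, 47J26, 52A35, 90C25.

## 1. Introduction

Many problems in image reconstruction and optimization ask for a common fixed point of operators $P_1,P_2,\dots$. In the convex feasibility problem these operators are metric projections onto closed convex sets. The sequential method applies them one at a time, and Cimmino's method averages them. The string-averaging method of Censor, Elfving and Herman [7], in its dynamic form [8], contains both.

*Initialization:* take any point $x_0$.

*Iterative step:* choose finitely many strings of indices $t=(t_1,\dots,t_p)$, with positive weights $w_k(t)$ of sum one, and put
$$x_{k+1}=\sum_t w_k(t)P_{t_p}\cdots P_{t_1}x_k .$$

We call $\{w_k\}$ a *schedule*. The basic question, posed for infinite families by Kong, Pajoohesh and Herman [10], is which schedules lead to a common fixed point.

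For finitely many convex sets in Euclidean space it is enough that each index receive infinite total weight [1, 10]. For infinitely many sets this fails, since projections onto slowly rotating rays move a point around a circle with almost no loss of norm [9, 10]. The known remedies are sufficient conditions. They include bounded string lengths together with weights bounded below [4, 8], bounded gaps between the uses of each index [5, 9], and quasi-cyclic orders [2, 12].

Zaslavski [13], extending results of [10], proved convergence for countable families in normed spaces when one operator has a compactness property. His hypothesis on the schedule is:

**(Z)** For each $s$ there are an integer $d_s$ and numbers $a_{k,s}\ge0$ with $\sum_k a_{k,s}=\infty$ such that, at iteration $k$, each $i\le s$ occupies one of the first $d_s$ places in strings of total weight at least $a_{k,s}$.

In this paper we replace such hypotheses by an exact test. We regard a schedule as an electrical network and assign to each finite set $S$ of indices a capacity $W(S)\in[0,\infty]$. As in Wiener's test in potential theory, what matters is whether it is infinite.

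For continuous, uniformly strongly quasi-nonexpansive operators in Hilbert space, with summable errors, a schedule solves every regular consistent problem if and only if $W(S)=\infty$ for all $S$. No restriction is placed on lengths, weights, positions or gaps. A second capacity gives an exact test for orthogonal projections in Euclidean space, when the indices outside $S$ are redundant and may be relabeled. We also show that if one operator has finite-dimensional range, then only sets $S$ of bounded size have to be tested, and we find the optimal bound.

Two limits should be noted. We use the quadratic form of strong quasi-nonexpansivity and do not treat the general normed spaces of [13]. Also, our counterexamples for a *fixed* schedule are nonlinear operators in infinite dimension. We do not claim that the test is necessary for a fixed schedule if only projections, or only finite-dimensional spaces, are allowed.

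## 2. Preliminaries

Let $X$ be a real Hilbert space. We write $B(x,r)$ for a closed ball, $\rho(x,D)$ for the distance from $x$ to $D$, and $a_+=\max\{a,0\}$. The letter $S$ always denotes a nonempty finite set of indices.

A *family* is a sequence of continuous maps $P_i:X\to X$, $i\ge1$, such that $F=\bigcap_i\operatorname{Fix}(P_i)\neq\emptyset$ and, for some $\gamma\in(0,1]$,
$$\|P_ix-z\|^2\le\|x-z\|^2-\gamma\|P_ix-x\|^2\qquad(i\ge1,\ x\in X,\ z\in\operatorname{Fix}(P_i)).\tag{1}$$
The sets $\operatorname{Fix}(P_i)$ are then closed and convex. Metric projections and all firmly nonexpansive maps satisfy (1). For $\delta>0$ put
$$U(S,\delta)=\{x:\ \text{for each } i\in S \text{ there is } y\in B(x,\delta)\text{ with }\|P_iy-y\|\le\delta\}.$$
The family is *regular* if for every bounded set $B$ and every $\epsilon>0$ there are $S$ and $\delta$ with $\rho(\cdot,F)\le\epsilon$ on $U(S,\delta)\cap B$.

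By [13, Lemma 2.1], a family is regular whenever the bounded subsets of the range of one operator are relatively compact. In particular this is so if $\dim X<\infty$. Projections onto a boundedly regular collection of convex sets also form a regular family.

A *string* is a nonempty finite sequence $t=(t_1,\dots,t_{p(t)})$ of indices. A *schedule* is a sequence $\{w_k\}_{k\ge0}$ of finitely supported probability distributions on strings. Set
$$P[t]=P_{t_{p(t)}}\cdots P_{t_1},\qquad P_{w_k}=\sum_tw_k(t)P[t].$$
An *orbit* consists of points $x_k$, intermediate points $y_j=y_j^{k,t}$ for $w_k(t)>0$ and $0\le j\le p(t)$, and numbers $\Delta_k$ with $\sum_k\Delta_k<\infty$, such that for each of these strings
$$\|y_0-x_k\|+\sum_{j=1}^{p(t)}\|y_j-P_{t_j}y_{j-1}\|+\|x_{k+1}-\bar x_k\|\le\Delta_k,\qquad \bar x_k:=\sum_tw_k(t)y^{k,t}_{p(t)}.\tag{2}$$
The orbit is *exact* if all $\Delta_k$ vanish. Convergence of an orbit means norm convergence of $\{x_k\}$.

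Given an orbit and $V\subset X$, let $h_k(V)$ be the total weight of the strings of iteration $k$ for which one of the points $x_k,y_0,\dots,y_{p(t)}$ lies in $V$. Call $V$ *heavy* if $\sum_kh_k(V)=\infty$.

**Lemma 2.1.** *Let $f=\rho(\cdot,F)$, or $f=\|\cdot-z\|$ with $z\in F$. If $f\le a$ on $V$, then*
$$f(x_{k+1})\le f(x_k)-h_k(V)(f(x_k)-a)_++\Delta_k.\tag{3}$$
*The sequence $f(x_k)$ converges, and $\inf_Vf\le\lim_kf(x_k)\le\sup_Vf$ for every heavy $V$. If $\rho(x_k,F)\to0$, then the orbit converges to a point of $F$.*

**Proof.** The function $f$ is convex and 1-Lipschitz, and $f(P_ix)\le f(x)$. Along a string it can therefore increase only through errors. Averaging its values at the endpoints gives (3), and (3) implies that $f(x_k)$ converges.

Summing (3) gives the upper bound for the limit. The lower bound holds because $f\le f(x_k)+\Delta_k$ at all points of iteration $k$. Finally, $\|x_n-x_m\|\le2\rho(x_m,F)+\sum_{k\ge m}\Delta_k$ for $n\ge m$. □

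We now define the capacity of $S$. A *segment* of a string is a block of consecutive entries, and $|t|$ denotes the length of a string or segment. For $i\in S$ put
$$\alpha_i(t)=\frac1{1+|t'|},\qquad\beta_i(t)=\frac1{1+|t''|},$$
where $t'$ is the part of $t$ before the first $i$, and $t''$ is the part after the last $i$. Both numbers are zero if $i$ does not occur in $t$. Put
$$\sigma(t)=\min\Big\{1,\ \max\sum_l\frac1{1+|t^l|}\Big\},$$
where the maximum is over collections, possibly empty, of disjoint segments $t^l$ of $t$, each containing every index of $S$.

The *resistance* of iteration $k$ and the *conductance* of $i$ at time $k$ are
$$r_k=\Big(\sum_t\frac{w_k(t)}{1+|t|}\Big)^{-1}-1,\qquad c_k(i)=\sum_tw_k(t)\alpha_i(t)+\sum_tw_{k-1}(t)\beta_i(t),\tag{4}$$
where $w_{-1}=0$. For an interval of integers $I=\{a,\dots,b\}$ let
$$\operatorname{cap}(I)=\min\Big\{\frac1{1+r_a+\dots+r_{b-1}},\ \min_{i\in S}\sum_{k\in I}c_k(i)\Big\}.\tag{5}$$
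Finally, with $\sigma_k=\sum_tw_k(t)\sigma(t)$, define
$$W_{m,n}(S)=\sum_{k=m}^{n-1}\sigma_k+\max_{\mathcal I}\sum_{I\in\mathcal I}\operatorname{cap}(I),\qquad W(S)=\lim_{n\to\infty}W_{0,n}(S),\tag{6}$$
where $\mathcal I$ runs over collections of disjoint intervals in $\{m,\dots,n-1\}$.

The *reduced capacities* $W^\circ_{m,n}(S)$ and $W^\circ(S)$ are given by the same formulas, with $|\cdot|$ counting **only the entries outside $S$**.

Clearly $W(S)\le W^\circ(S)$. Since $W(S)$ can only decrease when $S$ grows, it is infinite for all $S$ as soon as it is infinite for all sets $\{1,\dots,s\}$. For both capacities $W_{0,n}\le W_{m,n}+2m$, so divergence does not depend on the initial time.

Here are three special cases.

1. One-point intervals show that $W(S)=\infty$ whenever $\sum_k\min_{i\in S}\sum_tw_k(t)\alpha_i(t)=\infty$. Thus (Z) makes all capacities infinite. Moreover, $d_s$ may be replaced by any $d_{k,s}$ with $\sum_ka_{k,s}/d_{k,s}=\infty$.

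2. For a sequential method, $L$ consecutive iterations that use all of $S$ form an interval of capacity $1/L$. This gives the quasi-cyclic condition of [2, 12].

3. If only indices from $S$ occur, all reduced lengths vanish. Then $W^\circ(S)=\infty$ exactly when each index of $S$ has infinite total weight, which is the condition of [1, 10] for finite families.

Section 3 proves that infinite capacity is sufficient and gives a finite-time estimate. Section 4 proves that the reduced test is exact. Section 5 contains the characterization for a fixed schedule, and Section 6 the Helly-type theorem.

## 3. The first result

**Theorem 3.1.** *Let a family be given.*

*(i) If it is regular and $W(S)=\infty$ for all $S$, then every orbit converges to a point of $F$.*

*(ii) If $\dim X<\infty$, the same conclusion holds when $W^\circ(\{1,\dots,s\})=\infty$ for infinitely many $s$. It also holds when $W^\circ(S)=\infty$ for one set $S$ with $F=\bigcap_{i\in S}\operatorname{Fix}(P_i)$.*

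*(iii) Let $z\in F$ and $M,\delta,\epsilon>0$, and suppose that $\rho(\cdot,F)\le\epsilon$ on $U(S,\delta)\cap B(z,M)$. There is $\Lambda=\Lambda(\gamma,M,\delta,\epsilon)$ such that, for every schedule and every orbit with*
$$\|x_0-z\|+\sum_k\Delta_k\le M,\tag{7}$$
*we have $\rho(x_n,F)\le3\epsilon$ whenever $\sum_{k\ge m}\Delta_k\le\epsilon$ and $W_{m,n}(S)>\Lambda$.*

We treat both capacities together. Let $G$ be the set of indices not counted in $|\cdot|$. Thus either $G=\emptyset$, or $G=S$ and $\dim X<\infty$. Fix an orbit satisfying (7). All its points lie in $B=B(z,M)$.

For a string $t$ of iteration $k$ put
$$q_j=\|P_{t_j}y_{j-1}-y_{j-1}\|^2+\|y_j-P_{t_j}y_{j-1}\|,$$
$$e_k(t)=\Delta_k+\sum_j\|P_{t_j}y_{j-1}-y_{j-1}\|^2+\|y_{p(t)}-\bar x_k\|^2,\qquad E_k=\sum_tw_k(t)e_k(t).$$
Then $\sum_jq_j\le e_k(t)$. By (1), (2) and the identity
$$\|\bar x_k-z\|^2=\sum_tw_k(t)\big(\|y_{p(t)}-z\|^2-\|y_{p(t)}-\bar x_k\|^2\big),$$
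we have $\gamma E_k\le\|x_k-z\|^2-\|x_{k+1}-z\|^2+(2M+1)\Delta_k$. Hence
$$\sum_kE_k\le(3M^2+M)/\gamma.\tag{8}$$

In this section $C$ denotes constants independent of the schedule and of the orbit. If $G=\emptyset$, they depend only on $\gamma$, $M$ and the parameter in the lemma concerned. If $G=S$, they may also depend on $B$ and on $P_i$, $i\in S$.

**Lemma 3.2.** *For each $\eta>0$ there is $C$ with the following properties.*

*(a) If $j'<j$ and $\|y_j-y_{j'}\|\ge\eta$ in some string, then*
$$(1+|(t_{j'+1},\dots,t_j)|)^{-1}\le C(q_{j'+1}+\dots+q_j).$$

*(b) If $m<n$ and $\|x_n-x_m\|\ge\eta$, then*
$$(1+r_m+\dots+r_{n-1})^{-1}\le C(E_m+\dots+E_{n-1}).$$

**Proof.** For each $x\in B$ we construct $\phi:X\to[0,1]$ such that $\phi(x)=0$, $\phi(y)=1$ when $\|y-x\|\ge\eta$, both $\phi$ and $\nabla\phi$ are $C$-Lipschitz, and
$$\phi(P_iy)\le\phi(y)+C\|P_iy-y\|^2\qquad(i\in G,\ y\in X).\tag{9}$$
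Fix a smooth nondecreasing function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. We take $\phi(y)=\chi(\|y-a\|/R)$, where $\|x-a\|\le R\le\eta/3$. If $G=\emptyset$, let $a=x$ and $R=\eta/3$.

If $G=S$, we use a localization familiar from unrestricted products [6]. For $a\in B$ choose $R_a\in(0,\eta/3]$ so that each $P_i$, $i\in S$, either fixes $a$ or has no fixed point in $B(a,2R_a)$. Cover $B$ by finitely many balls $B(a,R_a)$ and use one that contains $x$. If $P_ia=a$, then $\phi(P_iy)\le\phi(y)$ by (1). Otherwise, by compactness, $\|P_iy-y\|$ is bounded away from zero wherever $\phi(y)<1$. This proves (9), with $C$ independent of $x$.

Consider a segment with $b$ counted entries, and let $q$ be the sum of its numbers $q_l$. A counted step increases $\phi$ by at most $C(\sqrt{q_l}+q_l)$, and an uncounted step by at most $Cq_l$. The total increase is thus at most
$$C(\sqrt{bq}+q).\tag{10}$$
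It is also at most $1$, and hence at most $C\sqrt{(1+b)q}$. Taking $x=y_{j'}$ gives (a).

For (b) take $x=x_m$ and fix $k$. Put $D=(\phi(\bar x_k)-\phi(x_k))_+$ and $D_t=\phi(y_{p(t)})-\phi(x_k)$. Since $\|y_{p(t)}-\bar x_k\|\le\sqrt{e_k(t)}$, the preceding estimate gives $D^2\le C(1+|t|)e_k(t)$ for each string of iteration $k$. Divide by $1+|t|$ and average to obtain
$$D\le C\sqrt{(1+r_k)E_k}.\tag{11}$$

We claim that $D\le C(\sqrt{r_kE_k}+E_k)$. For $r_k\ge1$ this follows from (11). Let $r_k<1$. By (4), the strings with $|t|\ge1$ have total weight $\omega\le2r_k$, and for them $D_t\le D+C\sqrt{e_k(t)}$. For the other strings $D_t\le Ce_k(t)$, by (10). Expand $\phi$ about $\bar x_k$. The linear terms average to zero, so
$$\phi(\bar x_k)-\phi(x_k)\le\sum_tw_k(t)D_t+CE_k\le\omega D+C\sqrt{\omega E_k}+CE_k.$$
Together with (11) this proves the claim.

Since $\Delta_k\le E_k$, we get $\phi(x_{k+1})-\phi(x_k)\le C(\sqrt{r_kE_k}+E_k)$. Sum over $m\le k<n$. By the Cauchy–Schwarz inequality, $1\le C(\sqrt{rE}+E)$, where $r$ and $E$ are the corresponding sums of $r_k$ and $E_k$. This implies (b). □

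**Lemma 3.3.** *For each $\delta>0$ there is $C$ such that, for all $m<n$,*
$$W_{m,n}(S)\le2\sum_{k=m}^{n-1}h_k(U(S,\delta))+C.\tag{12}$$
*If $\dim X<\infty$, the same holds for $W^\circ$. In particular, infinite capacity of $S$ makes every $U(S,\delta)$ heavy.*

**Proof.** Write $U=U(S,\delta)$, and use Lemma 3.2 with $\eta=\delta/4$. For each $x\notin U$ there is $i(x)\in S$ such that
$$\|P_{i(x)}y-y\|>\delta\quad\text{for all }y\in B(x,\delta).\tag{13}$$

Suppose that no point of a string $t$ of iteration $k$ lies in $U$. Take a segment that contains all of $S$ and starts from the point $y_{j'}$. It has an entry $t_j=i(y_{j'})$. By (13), either $q_j>\delta^2$ or $\|y_{j-1}-y_{j'}\|>\delta$. In either case, using Lemma 3.2(a) in the second, the contribution of this segment to $\sigma(t)$ is at most $C$ times the sum of its numbers $q_l$. Thus $\sigma(t)\le Ce_k(t)$, and consequently
$$\sigma_k\le h_k(U)+CE_k.\tag{14}$$

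Next let $I$ be an interval with first element $a$, and set $E_{-1}=0$. We show that
$$\operatorname{cap}(I)\le h_a(U)+C\sum_{k\in I}(E_{k-1}+E_k).\tag{15}$$
If $x_a\in U$, then $h_a(U)=1$. If $\|x_k-x_a\|\ge\delta/4$ for some $k\in I$, Lemma 3.2(b) applies.

In the remaining case put $i=i(x_a)$. Choose $\eta_0>0$ with $\eta_0+\sqrt{\eta_0}\le\delta/4$. Consider a string of some iteration $l$ with $e_l(t)\le\eta_0$ and $t_j=i$. By (13),
$$\|y_{j-1}-x_a\|>\delta,\qquad\|y_j-x_a\|>3\delta/4.$$
If $l\in I$, then $\|y_0-x_a\|\le\delta/2$, and Lemma 3.2(a) gives $\alpha_i(t)\le Ce_l(t)$. If $l+1\in I$, then $\|y_{p(t)}-x_a\|\le\delta/2$, and likewise $\beta_i(t)\le Ce_l(t)$. Both bounds are trivial if $e_l(t)>\eta_0$ or if $i$ does not occur in $t$. Hence $c_k(i)\le C(E_{k-1}+E_k)$ for $k\in I$, which proves (15).

Now (12) follows from (8), (14) and (15). □

**Proof of Theorem 3.1.** In cases (i) and (ii), for every $\epsilon>0$ there are $\delta>0$ and a set $S$ of infinite capacity with $\rho(\cdot,F)\le\epsilon$ on $U(S,\delta)\cap B$. This follows from regularity or, in the last case of (ii), from compactness and continuity. By Lemma 3.3 the set $U(S,\delta)\cap B$ is heavy. Lemma 2.1 gives $\rho(x_k,F)\to0$ and hence convergence.

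For (iii), suppose that $\rho(x_n,F)>3\epsilon$. Then $\rho(x_k,F)>2\epsilon$ for $m\le k\le n$. Summing (3) gives $\epsilon\sum_{k=m}^{n-1}h_k(U(S,\delta))\le M$. By (12), $W_{m,n}(S)\le\Lambda:=2M/\epsilon+C$. □

## 4. The second result

Fix $S$, and call each occurrence of an index outside $S$ a *blank*. A *relabeling* of a schedule replaces every blank, independently of the others, by an arbitrary index outside $S$. If two strings of an iteration become equal, their weights are added. Relabeling does not change $W^\circ(S)$.

**Theorem 4.1.** *For every schedule and every $S$ the following are equivalent.*

*(a) $W^\circ(S)=\infty$.*

*(b) For every relabeling and every family in a finite-dimensional space with $F=\bigcap_{i\in S}\operatorname{Fix}(P_i)$, every orbit converges to a point of $F$.*

*(c) For every relabeling, every family of orthogonal projections onto subspaces of $\mathbb R^S$ with $\bigcap_{i\in S}\operatorname{Fix}(P_i)=\{0\}$, and every $m$, we have $P_{w_n}\cdots P_{w_m}\to0$ as $n\to\infty$.*

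In this section all lengths are reduced, and constants depend only on the size of $S$. For $i\in S$ let $P_i$ be the orthogonal projection onto $\{x\in\mathbb R^S:x(i)=0\}$. Each blank will receive its own new index, whose operator is the orthogonal projection onto a line through $0$. Unused indices receive the identity.

We need two elementary estimates. First, $\hat v=v/\|v\|$ satisfies $\|\hat v-\hat v'\|\le2\|v-v'\|/\|v\|$. Second, if $\ell_i\ge0$ are 1-Lipschitz functions and $\ell=\max_i\ell_i>0$, then
$$\Big|\frac{\ell_i(\tau)}{\ell(\tau)}-\frac{\ell_i(\tau')}{\ell(\tau')}\Big|\le\frac{2|\tau-\tau'|}{\ell(\tau)}.\tag{16}$$

**Lemma 4.2.** *Let $T\subset\mathbb Z$ be finite and $\ell:T\to[1,\infty)$. There is $T'\subset T$ such that the intervals $[j-\ell(j),j+\ell(j)]$, $j\in T'$, are disjoint and*
$$\sum_{j\in T}\ell(j)^{-2}\le9\sum_{j\in T'}\ell(j)^{-1}.$$

**Proof.** Go through $T$ in order of increasing $\ell$, keeping a point if its interval misses those already kept. For every $j\in T$ there is then $j'\in T'$ with $\ell(j)\ge\max\{\ell(j'),|j-j'|/2\}$. For $\lambda\ge1$, comparison with an integral gives
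$$\sum_{n\in\mathbb Z}\max\{\lambda,|n|/2\}^{-2}\le\lambda^{-2}+8/\lambda\le9/\lambda.\qquad\square$$

**Lemma 4.3.** *Let $t$ be a string with $b$ blanks. Let $x,x'\in\mathbb R^S$ be unit vectors whose coordinate sums are at least $1/2$.*

*(a) The lines can be chosen so that $\|P[t]x-x'\|\le C\Theta$, where*
$$\Theta=\frac1{1+b}+\sigma(t)+\sum_{i:\,x(i)\ne0}\alpha_i(t)+\sum_{i:\,x'(i)\ne0}\beta_i(t).$$

*(b) If $b\ge1$ and $x(i)=x'(i)=0$ for all $i\in S$ occurring in $t$, they can be chosen so that $\|P[t]x-x'\|\le C\|x-x'\|^2/b$.*

**Proof.** The *level* of an occurrence of $i\in S$ is the number of blanks before it. Let $Z_i\subset\{0,\dots,b\}$ be the set of levels of $i$.

Suppose that $v_0=x,v_1,\dots,v_b=x'$ have coordinate sums at least $1/2$, and that $v_j(i)=0$ for $j\in Z_i$. Assign the line $\mathbb Rv_j$ to the $j$th blank. Its projection sends $\hat v_{j-1}$ to a point at distance $\frac12\|\hat v_j-\hat v_{j-1}\|^2$ from $\hat v_j$. The operators at level $j$ fix $\hat v_j$. All the operators are nonexpansive, so
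$$\|P[t]x-x'\|\le C\sum_{j=1}^b\|v_j-v_{j-1}\|^2.\tag{17}$$
Linear interpolation now proves (b).

For (a) we may assume that $\Theta<1$. Then $b\ge1$ and $\sigma(t)<1$. For $0\le j\le b$ put
$$\ell_i(j)=\min\{b,\operatorname{dist}(j,Z_i)\},\qquad \ell(j)=\max_i\ell_i(j),$$
with $\ell_i=b$ if $Z_i=\emptyset$. No level contains all of $S$, because $\sigma(t)<1$. Thus $\ell\ge1$.

If $\ell(j)<b$, the entries with levels in $[j-\ell(j),j+\ell(j)]$ span a segment containing all of $S$ and at most $2\ell(j)$ blanks. Disjoint intervals give disjoint segments, and at most one of a disjoint collection of these intervals has $\ell(j)=b$. By Lemma 4.2,
$$\sum_{j=0}^b\ell(j)^{-2}\le9(3\sigma(t)+1/b)\le C\Theta.$$

Let $g_j=(\ell_i(j)/\ell(j))_{i\in S}$. This vector has coordinate sum at least $1$, and $g_j(i)=0$ for $j\in Z_i$. Put
$$a=\min_{x(i)\ne0}\ell_i(0),\qquad a'=\min_{x'(i)\ne0}\ell_i(b).$$
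Since $\Theta<1$, we have $1\le a,a'\le b$ and $1/a+1/a'\le4\Theta$. Define
$$\phi_j=(1-j/a)_+,\quad\psi_j=(1-(b-j)/a')_+,\quad v_j=\phi_jx+\psi_jx'+(1-\phi_j-\psi_j)g_j.$$
Here $\phi_j+\psi_j\le1$. If $j\in Z_i$, then $\phi_jx(i)=\psi_jx'(i)=0$. So the $v_j$ have the properties required for (17). By (16), the sum in (17) is at most $C(1/a+1/a'+\sum_j\ell(j)^{-2})\le C\Theta$. □

**Lemma 4.4.** *If $W^\circ(S)<\infty$, then one can choose the lines, and unit vectors $x_k\in\mathbb R^S$, so that*
$$\sum_k\|x_{k+1}-P_{w_k}x_k\|<\infty.\tag{18}$$

**Proof.** Suppose first that $\sum_kc_k(i)<\infty$ for some $i\in S$. Let every $x_k$ be the $i$th basis vector. For strings containing $i$, use Lemma 4.3(a) and note that $(1+|t|)^{-1}\le\alpha_i(t)$. In the other strings assign the $i$th axis to all blanks. The $k$th term of (18) is then at most $C(\sigma_k+c_k(i)+c_{k+1}(i))$, which is summable.

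We may therefore assume that $\sum_kc_k(i)=\infty$ for all $i\in S$. Then $\sum_kr_k=\infty$, since otherwise there would be infinitely many disjoint intervals with capacities bounded away from zero.

*Step 1. A local scale.* Put $\tau_k=r_0+\dots+r_{k-1}$. Let $\mu_i$ be the locally finite measure on $\mathbb R$ obtained by placing mass $c_k(i)$ at $\tau_k$ for each $k$. Define
$$\ell_i(\tau)=\min\{\lambda\ge1:\ \lambda\,\mu_i([\tau-\lambda,\tau+\lambda])\ge1\},\qquad\ell=\max_{i\in S}\ell_i.$$
These functions are finite and 1-Lipschitz. They are modeled on the critical radius used for Schrödinger operators by Otelbaev and by Shen [11].

For $j\in\mathbb Z$, the interval $\{k:|\tau_k-j|\le\ell(j)\}$ has resistance at most $2\ell(j)$, and each $i\in S$ has total conductance at least $1/\ell(j)$ on it. Its capacity is thus at least $1/(3\ell(j))$. Lemma 4.2 gives $\sum_{j\in\mathbb Z}\ell(j)^{-2}\le27W^\circ(S)$. Therefore
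$$\int_{\mathbb R}\ell(\tau)^{-2}\,d\tau<\infty,\qquad L_k:=\ell(\tau_k)\to\infty.\tag{19}$$

Let $A_k=\{i\in S:\ell_i(\tau_k)\ge L_k/4\}$ and $\zeta_k=\sum_{i\in A_k}c_k(i)$. We claim that
$$\sum_k\zeta_k<\infty.\tag{20}$$
Fix $i$, and consider only those $k$ with $i\in A_k$ and $L_k\ge10$. Put $J_k=[\tau_k-L_k/10,\tau_k+L_k/10]$. For $\tau\in J_k$ the number $\lambda=\ell(\tau)/9$ satisfies
$$1\le L_k/10\le\lambda<3L_k/20\le\ell_i(\tau).$$
Thus $[\tau-\lambda,\tau+\lambda]$ contains $\tau_k$ and has $\mu_i$-measure less than $9/\ell(\tau)$. It follows that $\sum_{k:\,\tau\in J_k}c_k(i)\le9/\ell(\tau)$ for every $\tau$. Divide by $\ell(\tau)$ and integrate. Since $\int_{J_k}\ell^{-1}\ge1/6$, (19) yields (20).

*Step 2. The vectors $x_k$.* Let $x_k$ be the normalization of
$$\big((\ell_i(\tau_k)/L_k-1/2)_+\big)_{i\in S},$$
a vector of norm at least $1/2$. Then $x_k$ is nonnegative and supported in $A_k$. By (16), $d_k=x_{k+1}-x_k$ satisfies $\|d_k\|\le C_0r_k/L_k$, where $C_0$ depends only on the size of $S$. The numbers
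$$\epsilon_k=\int_{\tau_k}^{\tau_{k+1}}\ell^{-2}\ \ge\ \frac{r_k}{(L_k+r_k)^2}$$
are summable. It therefore suffices to choose the lines so that, for all large $k$,
$$\|x_{k+1}-P_{w_k}x_k\|\le C(\epsilon_k+\sigma_k+\zeta_k+\zeta_{k+1}).\tag{21}$$
Let $\theta\in(0,1/10]$ be a small constant, to be fixed in Step 4.

*Step 3. The case $r_k>\theta L_k$.* Here $\sum_tw_k(t)/(1+|t|)=1/(1+r_k)\le C\epsilon_k$. Apply Lemma 4.3(a) to each string with $x=x_k$ and $x'=x_{k+1}$. Averaging gives (21).

*Step 4. The case $r_k\le\theta L_k$.* By (16), the ratios $\ell_i/\ell$ at $\tau_k$ and $\tau_{k+1}$ differ by at most $1/5$. Hence the union $A$ of the supports of $x_k$ and $x_{k+1}$ lies in $A_k\cap A_{k+1}$.

We distribute the displacement $d_k$ among the strings. If $r_k>0$, put
$$u_t=\frac{1+r_k}{r_k}\cdot\frac{|t|}{1+|t|}.$$
Then $\sum_tw_k(t)u_t=1$ and $0\le u_t\le1+1/r_k$. Moreover,
$$\sum_{|t|\ge1}w_k(t)\frac{u_t^2}{|t|}\le\frac1{r_k},\qquad\sum_tw_k(t)u_t|u_t-1|\le\frac2{r_k}.\tag{22}$$
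The first inequality is Jensen's inequality for $q(1-q)$, with $q=|t|/(1+|t|)$. For the second, note that $(u_t-1)_+\le1/r_k$ and that $(1-u_t)_+$ and $(u_t-1)_+$ have the same mean. We also have $\|d_k\|^2/r_k\le C\epsilon_k$. If $r_k=0$, there are no blanks and $d_k=0$, and we put $u_t=0$.

Let $v_t=x_k+u_td_k$, so that $\sum_tw_k(t)v_t=x_{k+1}$. We have $\|u_td_k\|\le C_0(\theta+1/L_k)$. If $\theta$ is small enough and $k$ is large, then $v_t\ne0$ and $\hat v_t$ has coordinate sum at least $1/2$. Since $\|v_t\|^2=1+u_t(u_t-1)\|d_k\|^2$, (22) gives
$$\Big\|x_{k+1}-\sum_tw_k(t)\hat v_t\Big\|\le C\epsilon_k.$$

It remains to steer each string from $x_k$ to $\hat v_t$.

- If $t$ contains some $i\in A$, use Lemma 4.3(a) and $(1+|t|)^{-1}\le\alpha_i(t)$. The total weighted error of these strings is at most $C(\sigma_k+\zeta_k+\zeta_{k+1})$.
- If $t$ contains no index of $A$ and $|t|\ge1$, use Lemma 4.3(b). The error is at most $Cu_t^2\|d_k\|^2/|t|$. By (22), the total weighted error is at most $C\epsilon_k$.
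- If $t$ contains no index of $A$ and $|t|=0$, then $P[t]x_k=x_k=\hat v_t$.

This proves (21). □

**Proof of Theorem 4.1.** Theorem 3.1(ii) shows that (a) implies (b). An exact iteration started at time $m$ is the tail of an orbit with finitely many errors, so (b) implies (c).

If (a) fails, apply Lemma 4.4 and choose $m$ so that the terms of (18) with $k\ge m$ have sum less than $1/2$. By nonexpansivity, $\|P_{w_n}\cdots P_{w_m}x_m\|\ge1/2$ for all $n\ge m$. Thus (c) fails. □

For example, let $S=\{1,2\}$. Suppose that iteration $k$ gives weight $a_k$ to a string consisting of three blocks of $n_k\ge1$ blanks, separated by the indices $1$ and $2$, and that its other strings avoid $S$. Then $W^\circ(S)$ lies between $\sum_ka_k/(1+n_k)$ and three times this sum. So $\sum_ka_k/n_k=\infty$ is the exact condition for (b) and (c) in this case.

## 5. The third result

**Theorem 5.1.** *For every schedule the following are equivalent.*

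*(a) $W(S)=\infty$ for all $S$.*

*(b) For every regular family in a Hilbert space, every orbit converges to a point of $F$.*

*If, within each iteration, different strings begin with different indices, then the equivalence remains true when (b) is restricted to exact orbits.*

**Proof.** Theorem 3.1(i) shows that (a) implies (b). Suppose that $W(S)<\infty$ for some $S$. We construct a regular family and a nonconvergent orbit without changing the schedule.

*Step 1. Linear maps for the individual occurrences.* Form an auxiliary schedule by inserting one blank after each occurrence of an index of $S$. Compare its reduced quantities with the ordinary quantities of the given schedule. The numbers $r_k$ and $\alpha_i$ are unchanged, $\beta_i$ does not increase, and $\sigma$ is at most doubled. Thus the auxiliary schedule has finite reduced capacity.

Lemma 4.4 now provides unit vectors $x_k\in\mathbb R^S$ and linear maps $T_j=T_j^{k,t}$ with
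$$\sum_k\Big\|x_{k+1}-\sum_tw_k(t)T_{p(t)}\cdots T_1x_k\Big\|<\infty.\tag{23}$$
Each $T_j$ is a projection onto a line, preceded by the projection onto $\{x(i)=0\}$ if $t_j=i\in S$.

*Step 2. An auxiliary coordinate.* Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $\ell^2$. Define
$$\omega(n+\theta)=\cos(\pi\theta/2)\,\mathbf e_n+\sin(\pi\theta/2)\,\mathbf e_{n+1}\qquad(0\le\theta\le1),$$
and let $\theta_k=\sum_{l=1}^k1/l$. Let $R_j$ be the projection onto the line through $\omega\big(\theta_k+j/((k+1)p(t))\big)$. As in (17),
$$\|R_{p(t)}\cdots R_1\omega(\theta_k)-\omega(\theta_{k+1})\|\le2(k+1)^{-2}.$$
All the points $R_j\cdots R_1\omega(\theta_k)$ lie within $O(1/(k+1))$ of $\omega(\theta_k)$.

On $X=\mathbb R^S\oplus\ell^2$ put $\tilde T_j=T_j\oplus R_j$ and $\tilde x_k=(x_k,\omega(\theta_k))$. By (23), the strings with $\|T_{p(t)}\cdots T_1x_k\|<1/2$ have finite total weight. For those strings redefine all $\tilde T_j$ to be $0$. The analogue of (23) for $\tilde T_j$ and $\tilde x_k$ still holds.

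Choose $m$ so that its terms with $k\ge m$ have sum less than $1/20$. For $k<m$ redefine $\tilde x_k=\tilde x_m$ and let all $\tilde T_j$ be the identity.

*Step 3. The orbit.* Starting from $\xi_0=\tilde x_m$, define
$$y_0=\lambda_0\xi_k,\qquad y_j=\lambda_j\tilde T_jy_{j-1},\qquad\xi_{k+1}=\sum_tw_k(t)y_{p(t)}^{k,t}.$$
The factors depend on $k$ and $t$, with $0<\lambda_0\le1$ and $0<\lambda_j<1$ for $j\ge1$. The maps $\tilde T_j$ are nonexpansive. We can therefore take the factors so close to $1$ that the errors $\max_t\|y_0-\xi_k\|$ are summable and
$$\|y_j-\tilde T_j\cdots\tilde T_1\tilde x_k\|\le1/10\qquad(0\le j\le p(t)).\tag{24}$$

We also arrange that, for each $i$, the nonzero points $y^{k,t}_{j-1}$ with $t_j=i$ are pairwise distinct. At each stage only finitely many points have been constructed, and a new nonzero point can avoid them by a small change of its factor. The point $\xi_{k+1}$ can avoid them by a common rescaling of the last factors. If the strings of each iteration begin with different indices, we take all $\lambda_0=1$.

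These nonzero points have no accumulation point. Indeed, by (24) their second components lie within $1/10+o(1)$ of the unit vectors $\omega(\theta_k)$, which tend weakly to zero. For the same reason $\{\xi_k\}$ does not converge.

*Step 4. The operators.* Fix $i$. Surround the nonzero points $y_{j-1}$ with $t_j=i$ by disjoint closed balls whose radii are at most $1/10$ and tend to zero with $k$. This collection of balls is locally finite. On such a ball, of radius $R$, set
$$P_ix=\lambda_j\big(1-\|x-y_{j-1}\|/R\big)\tilde T_jx.$$
Set $P_ix=0$ outside the balls.

Then $P_i$ is continuous, and $\|P_ix\|<\|x\|$ for $x\ne0$. Hence $\operatorname{Fix}(P_i)=\{0\}$. Each $\tilde T_j$ is a product of two orthogonal projections, so $y=\tilde T_jx$ satisfies
$$\|y\|^2+\tfrac12\|x-y\|^2\le\|x\|^2.$$
So does $y=0$, and the left side is convex in $y$. Thus (1) holds with $\gamma=1/2$. By construction $\{\xi_k\}$ is an orbit of this family, and it is exact if all $\lambda_0=1$.

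*Step 5. Regularity.* Let $i\in S$, $\|P_iy-y\|\le\delta$ and $\|y\|>\delta$. Then $y$ lies in a ball with $\tilde T_j\ne0$. If $\delta$ is small, this is not one of the finitely many balls with $k<m$, since there $\|P_iy-y\|\ge(1-\lambda_j)\|y\|$ is bounded away from zero.

Let $u$ and $u'$ be the first components of $y$ and $P_iy$. By (24), $0.3\le\|u\|\le1.2$. Since $T_j$ first removes the $i$th coordinate,
$$u(i)^2\le\|u\|^2-\|u'\|^2\le3\delta.$$

Now let $x\in U(S,\delta)$ and $\|x\|>2\delta$. Its first component has norm at least $0.3-\delta$, while all coordinates of that component are at most $\delta+\sqrt{3\delta}$ in absolute value. This is impossible for small $\delta$. Hence $U(S,\delta)\subset B(0,2\delta)$ for all small $\delta$, and the family is regular. □

## 6. The fourth result

Both (Z) and Theorem 5.1 involve arbitrarily large sets of indices. When one operator has finite-dimensional range, sets of bounded size are enough.

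We use the following theorem of Bárány, Katchalski and Pach [3]. For each $n\ge1$ there is $\delta_n>0$ with this property: if every subfamily of at most $2n$ members of a finite family of convex sets in $\mathbb R^n$ has an intersection of diameter at least $R$, then the whole intersection has diameter at least $\delta_nR$.

**Theorem 6.1.** *Let a family be given such that $P_1(X)$ lies in a finite-dimensional affine subspace $Y$, and suppose that $\nu=\dim Y-\dim F\ge1$.*

*(i) If $W(S\cup\{1\})=\infty$ for every $S$ with at most $2\nu$ elements, then every orbit converges to a point of $F$.*

*(ii) If $Y=X$, it is enough that every set of at most $2\nu$ indices be contained in a set of infinite reduced capacity.*

*(iii) For no $\nu\ge1$ can $2\nu$ be replaced by $2\nu-1$ in (i), even for exact orbits of projections onto half-spaces and one hyperplane in $\mathbb R^{\nu+1}$.*

**Proof.** Fix an orbit and a closed ball $B$ containing all its points. Let $K$ be the set of points of $Y$ all of whose neighborhoods in $X$ are heavy. This set is compact. By Lemma 2.1,
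$$\|y-z\|=\lim_k\|x_k-z\|\qquad(y\in K,\ z\in F).\tag{25}$$
It therefore suffices to show that $K$ meets $F$.

We first show that any $2\nu$ of the sets $\operatorname{Fix}(P_i)$ have a common point in $K$. Enlarge the given indices to a set $S'$ of infinite capacity, as in (i) or (ii). The set $D=B\cap\bigcap_{i\in S'}\operatorname{Fix}(P_i)$ is a compact subset of $Y$. If $D\cap K=\emptyset$, a finite covering gives an open set $V\supset D$ which is not heavy.

Every point of $U(S',\delta)$ lies within $2\delta$ of $Y$. By compactness and continuity, $U(S',\delta)\cap B\subset V$ for small $\delta$. This contradicts Lemma 3.3, so $D$ meets $K$.

By (25), $\langle y-y',z-z'\rangle=0$ for $y,y'\in K$ and $z,z'\in F$. Thus the affine hull of $K$ has dimension $n\le\nu$ and contains at most one point of $F$. Consider the compact convex sets
$$D_i=\operatorname{Fix}(P_i)\cap\operatorname{conv}K.$$
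Since $n+1\le2\nu$, Helly's theorem shows that they have a common point. Therefore $\bigcap_iD_i=\{z\}$ for some $z\in F$.

Suppose that $z\notin K$. Then $n\ge1$, and by (25) all points of $K$ are at the same distance $R>0$ from $z$. Any $2n$ of the sets $D_i$ contain both $z$ and a common point of $K$. By [3], every finite intersection of the $D_i$ has diameter at least $\delta_nR$. By compactness so does $\bigcap_iD_i$, a contradiction. This proves (i) and (ii).

For (iii), let $\mathbf e_0,\dots,\mathbf e_\nu$ be the standard basis of $\mathbb R^{\nu+1}$, and let $P_1$ project onto $Y=\mathbf e_0^\perp$. For $p\in\Pi=\{\pm\mathbf e_1,\dots,\pm\mathbf e_\nu\}$ put
$$a_p(\theta)=p\cos\theta+\mathbf e_0\sin\theta,\qquad H(p,\theta)=\{x:\langle x,a_p'(\theta)\rangle\ge0\}.$$
Let $P_2,P_3,\dots$ be the projections onto the half-spaces $H(p,\theta)$, where $\theta\in(0,\pi]$ is a dyadic multiple of $\pi$. The half-spaces with $\theta=\pi/2$, together with $Y$, show that $F=\{0\}$.

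The half-space $H(p,\theta)$ contains $\Pi\setminus\{p\}$. Hence $Y$ and any $2\nu-1$ of the half-spaces have a common point in $\Pi$.

For $0<h<\pi/2$, the projection onto $H(p,\theta)$ maps $a_p(\theta-h)$ to $(\cos h)\,a_p(\theta)$. Let $p,p'\in\Pi$ and $n\ge2$. Using steps $h=\pi2^{-n}$, follow $a_p$ from $\theta=0$ to $\pi/2$, and then $a_{-p'}$ from $\pi/2$ to $\pi$. The resulting string maps $p$ to $\kappa_np'$, where $\kappa_n=(\cos\pi2^{-n})^{2^n}$. Note that $\prod_{n\ge2}\kappa_n>0$.

Let $S_2,S_3,\dots$ list every set of at most $2\nu-1$ indices infinitely often. Choose any $p_1\in\Pi$, and choose $p_n\in\Pi$ fixed by all operators with indices in $S_n\cup\{1\}$. For $n=2,3,\dots$ use one iteration with a single string: the above string from $p_{n-1}$ to $\kappa_np_n$, followed by the indices of $S_n\cup\{1\}$.

For each $S$ with at most $2\nu-1$ elements, infinitely many of these strings have $\sigma(t)\ge1/(2\nu+1)$ with respect to $S\cup\{1\}$. Thus $W(S\cup\{1\})=\infty$. The operators are positively homogeneous, so the exact orbit starting at $p_1$ has norm at least $\prod_{n\ge2}\kappa_n$. It does not converge to a point of $F$. □
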